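\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ra}{{\rightarrow}}
\newcommand{\la}{{\leftarrow}}
\newcommand{\ua}{{\uparrow}}
\newcommand{\da}{{\downarrow}}

\begin{document}

\title{Feasibility of One-Robot Motion Planning on Directed Graphs\\ When the Obstacles Have a Target Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A robot and some identical obstacles occupy distinct vertices of a
directed graph, and each of them may move along an arc to an empty
vertex. Wu and Grumbach showed how to decide in polynomial time
whether the robot can reach a given vertex, if the obstacles may be
left anywhere. We ask what happens when the set of vertices on which
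the obstacles must end is also given. We show that feasibility becomes
NP-complete, even on the full square grid with all arcs pointing right
or up. Thus a single distinguishable object is enough to make pebble
motion on directed graphs hard. We then consider the number $d$ of
obstacles which start outside their target set. We give an algorithm
which decides feasibility in time $n^{d+O(1)}$ on every directed graph
with $n$ vertices. Under the Strong Exponential Time Hypothesis, time
$O(n^{d-\varepsilon})$ is impossible for every fixed $d\ge 3$ and
$\varepsilon>0$, even on acyclic directed graphs.
\end{abstract}

\section{Introduction}

Motion planning on graphs isolates the combinatorial difficulty of
moving through a crowded space. In the model of Papadimitriou et al.\
\cite{PRST94}, one robot and some movable obstacles stand on distinct
vertices. A move takes one of these objects to an empty neighbouring
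vertex, and the robot has to get from a source $s$ to a destination
$t$. Wu and Grumbach studied this model on directed graphs, where a
move may be impossible to undo. They decided its feasibility in
polynomial time, first on acyclic and on strongly connected directed
graphs \cite{WG10}, and then on all directed graphs \cite{WG09}.

In these works an obstacle may be abandoned wherever it has been
pushed. On a directed graph this is a real concession. A wagon pushed
down a one-way siding to let a train pass may never be recovered, and
a packet pushed into the wrong buffer may never be delivered. It is
therefore natural to prescribe also the set of vertices which the
obstacles must occupy at the end, without saying which obstacle goes
where. We call this the \emph{rearrangement problem}. It asks whether
one configuration of the model of \cite{WG10} can be reached from
another. As far as we know, its complexity on directed graphs has not
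been considered.

The problems closest to it are easy. If the targets of the obstacles
are dropped, we get the problem of Wu and Grumbach. If the robot is
not distinguished from the obstacles, we get a bipartite matching
problem. If the directions are dropped, we get a case of coloured
pebble motion, whose feasibility is decidable in linear time
\cite{GH10}, following the work of Kornhauser et al.\ \cite{KMS84} on
labelled pebbles. Strongly connected directed graphs behave like their
underlying graphs \cite{WG10,ASCL22,Neb23}.

The closest hardness result is due to Nebel \cite{Neb20,Neb24}, who
proved that feasibility on directed graphs is NP-complete when every
object has its own destination. His reduction uses a growing number of
distinguishable objects, on an acyclic directed graph built from the
formula. For objects of only two colours, hardness is known on
undirected grid graphs and trees, but it concerns optimal plans
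\cite{Gef23,Gef26}, or plans in which each object makes a single trip
\cite{BEMN26}.

In this paper, we first consider a class of acyclic instances in which
obstacles have to be carried from behind $s$ to beyond $t$. We
characterize their feasibility by one inequality for each pair of
vertices on the path of the robot (Theorem~\ref{thm:criterion}). Based
on this characterization, we prove that the rearrangement problem is
NP-hard on the full square grid with arcs pointing right and up
(Theorem~\ref{thm:grid}). Here only one object is distinguishable, and
no vertex or arc of the grid is missing, so the formula is encoded
entirely in the positions of the empty vertices. We then turn to
arbitrary directed graphs. We show that the problem is in NP
(Corollary~\ref{cor:np}), and that it can be decided in time
$n^{d+O(1)}$, where $n$ is the number of vertices and $d$ is the
number of obstacles which start outside the target set
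(Theorem~\ref{thm:time}). The total number of obstacles is not
restricted, and all of them may have to move even when $d=1$. Under
the Strong Exponential Time Hypothesis, the exponent is optimal up to
an additive constant, already on acyclic directed graphs
(Theorem~\ref{thm:seth}).

The next section gives an example, and Section~\ref{sec:prelim} fixes
the notation. Section~\ref{sec:acyclic} contains the characterization
and the lower bound on the exponent. Grids are treated in
Section~\ref{sec:grid}. In Section~\ref{sec:strong} we describe the
configurations of a strongly connected directed graph by short
signatures, and in Section~\ref{sec:general} we use these to obtain
the algorithm.

\section{A motivating example}

From now on we write ``digraph'' for ``directed graph'', and we say
that an empty vertex contains a \emph{hole}.

Consider the digraph formed by the path
\[
x\to s\to a\to b\to c\to t\to y,
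\]
an arc $x\to y$, a dead end $t\to e$, and a siding $a\to z\to b$. The
robot is on $s$ and must go to $t$. The obstacles are on $x,a,b,c$ and
must end on $a,b,c,y$.

Each of the two tasks is feasible by itself. One move from $x$ to $y$
puts the obstacles in place. The robot reaches $t$ after the obstacles
on $c,b,a$ have been moved to $y,e,z$. But the tasks cannot be done
together. The robot cannot overtake the obstacles on $b$ and $c$, so
both have to go beyond $t$, and one of them is lost on $e$. More
sidings between $a$ and $b$ would not help.

Now add a siding $b\to z'\to c$. Move the obstacles on $c,b,a$ to
$y,z',z$, move the robot to $t$, and then move the obstacles on
$z',z,x$ to $c,b,a$. This solves the problem. Every obstacle has
advanced by one place, and the one on $x$ had to decline the direct
arc to $y$.

So it is not enough to have many holes ahead of the robot. Each
stretch of its path needs enough places in which an obstacle can wait,
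and from which it can come back to the same stretch.

\section{Preliminaries}\label{sec:prelim}

Let $D=(V,E)$ be a digraph with $n\ge2$ vertices, and let
$\mathcal{G}(D)$ be its underlying undirected graph. For a path $P$,
we denote by $|P|$ its number of \emph{vertices}, and by $P[u,v]$ its
subpath from $u$ to $v$, which is a single vertex if $u=v$.

A \emph{placement} is a function from $V$ to
$\{\text{robot},\text{obstacle},\text{hole}\}$ with at most one robot.
A \emph{configuration} is a placement with exactly one robot. A
\emph{move} takes the object on $u$ to $v$, where $(u,v)\in E$ and $v$
contains a hole.

An instance of the \emph{rearrangement problem} is a triple $(D,f,g)$,
where $f$ and $g$ are configurations with equally many obstacles. It
is \emph{feasible} if some sequence of moves transforms $f$ into $g$.
We denote by $s$ and $t$ the positions of the robot in $f$ and $g$,
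and by $A$ and $B$ the sets occupied by obstacles in $f$ and $g$. We
put
\[
X=A\setminus B,\qquad Y=B\setminus A,\qquad H=V\setminus(A\cup B),\qquad d=|X|=|Y|.
\]
The vertices of $H$ are called \emph{free}, and $d$ is called the
\emph{displacement}.

If $D$ is acyclic, we write $u\le v$ when $v$ is reachable from $u$.
This is a partial order, and we put $[u,v]=\{z\mid u\le z\le v\}$.

The following operation, which we call a \emph{push} from $u$ to $v$,
is folklore.

\begin{prop}\label{prop:push}
Suppose that $u$ contains an obstacle, $v$ contains a hole, and some
path from $u$ to $v$ avoids the robot. Then there is a sequence of
moves whose only effect is to exchange the contents of $u$ and $v$.
\end{prop}

\begin{proof}
Let $w$ be the last vertex of the path which contains an obstacle, and
move this obstacle to $v$. If $w\ne u$, apply induction to the subpath
from $u$ to $w$.
\end{proof}

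The next fact is obtained by rotating the objects around a cycle. See
the proof of Proposition~13 in the arXiv version of \cite{WG10}, or
\cite[Proposition~3]{Neb23}.

\begin{prop}[\cite{WG10,Neb23}]\label{prop:undo}
In a strongly connected digraph, every move can be undone by a
sequence of moves.
\end{prop}

The Strong Exponential Time Hypothesis (SETH) \cite{IP01} implies that
there is no $\delta>0$ for which the satisfiability of CNF formulas
with $\nu$ variables and $\mu$ clauses can be decided in time
$2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$. We use only this consequence.
Clauses are always assumed to be nonempty.

\section{Rearrangement on acyclic digraphs}\label{sec:acyclic}

\begin{defn}
An instance is a \emph{transit instance} if $D$ is acyclic, $s<t$, and
for all $x\in X$ and $y\in Y$ we have $x<s$, $t<y$, and there is a
path from $x$ to $y$ which avoids $s$.

Let $P$ be a path from $s$ to $t$. The \emph{slack} of two vertices
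$u\le v$ of $P$ is
\[
\sigma(u,v)=d+\bigl|H\cap[u,v]\bigr|-\bigl|P[u,v]\bigr|.
\]
The path $P$ is \emph{admissible} if all its slacks are nonnegative.
\end{defn}

In a transit instance, $s$ and $t$ are free. Wu and Grumbach
\cite{WG10} compare the remaining length of the path with the number
of holes ahead of each vertex. The next theorem is a two-sided
counterpart of their condition.

\begin{thm}\label{thm:criterion}
A transit instance is feasible iff it has an admissible path.
\end{thm}

\begin{proof}
\noindent\textbf{``Only if'' part}: Fix a solution, and let $P$ be the
path followed by the robot. For $U\subseteq V$, let $e(U)$ be the
current number of vertices of $U$ without an obstacle. If no arc
leaves $U$, then $e(U)$ never increases.

Let $p_1,\dots,p_k$ be the vertices of $P[u,v]$ in order. Put
\[
U_{k+1}=\{z\mid z\ge u\}\setminus[u,v],\qquad
U_i=\{z\mid z\ge p_i\}\cup U_{k+1}\quad(1\le i\le k).
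\]
No arc leaves any of these sets, and
$U_{i+1}\subseteq U_i\setminus\{p_i\}$. Hence $e(U_{i+1})\le e(U_i)-1$
while the robot is on $p_i$. The robot visits $p_1,\dots,p_k$ in this
order, so the final value of $e(U_{k+1})$ is at most the initial value
of $e(U_1)$ minus $k$. The former value is at least $|H\cap U_{k+1}|$,
and the latter is at most $|H\cap U_1|+d$. Since
$U_1\setminus U_{k+1}=[u,v]$, we get $k\le d+|H\cap[u,v]|$.

\smallskip
\noindent\textbf{``If'' part}: Let $P$ be admissible, and put
$O=V(P)\setminus H$ and $Z=H\setminus V(P)$. As $P$ avoids $X$ and
$Y$, we have $O\subseteq A\cap B$. The vertices of $P$ in $[u,v]$ are
those of $P[u,v]$, so admissibility says that
\begin{equation}\label{eq:hall}
|O\cap[u,v]|\le d+|Z\cap[u,v]|
\end{equation}
for all $u,v$ on $P$. This is also true when $v<u$, since $[u,v]$ is
then empty.

Form an auxiliary digraph on $Z$ and two copies $O^-,O^+$ of $O$. For
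$o\in O$ and $z\in Z$, it has an arc $(o^-,z)$ if $o\le z$, and an arc
$(z,o^+)$ if $z\le o$. Let $C$ be a set of vertices which meets every
path from $O^-$ to $O^+$. We show that $|C|\ge|O|-d$. This is clear if
$C$ contains $O^-$ or $O^+$. Otherwise, let $u$ be the first vertex of
$O$ with $u^-\notin C$, and $v$ the last with $v^+\notin C$. Then $C$
contains a copy of each vertex of $O\setminus[u,v]$, and it contains
$Z\cap[u,v]$. So $|C|\ge|O|-d$ by~(\ref{eq:hall}).

By Menger's theorem, there are at least $|O|-d$ vertex-disjoint paths
from $O^-$ to $O^+$. Let $Z'$ be the set of their middle vertices.
Choose $X'\subseteq X$ and $Y'\subseteq Y$ of size $|O|-|Z'|\le d$.
Every vertex of $O$ is reachable from all of $X$ and reaches all of
$Y$. Hence there are bijections $O\to Z'\cup Y'$ and $Z'\cup X'\to O$
which send each vertex to a larger one. We proceed in three steps.
\begin{enumerate}
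\item With the robot on $s$, push the obstacles of $X\setminus X'$ to
$Y\setminus Y'$ along paths avoiding $s$. Then push those of $O$ to
$Z'\cup Y'$. These last pushes use only vertices larger than $s$.
\item Now $P$ contains no obstacle. Move the robot to $t$.
\item Push the obstacles of $Z'\cup X'$ to $O$. These pushes use only
vertices smaller than $t$.
\end{enumerate}
The obstacles end on $(A\setminus X)\cup Y=B$.
\end{proof}

The inequalities link vertices which are about $d$ steps apart on the
path. This lets a path remember $d$ earlier choices. We combine this
with the usual division of the variables of a formula into groups (see
\cite{PW10}).

\begin{thm}\label{thm:seth}
Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. Then the feasibility
of instances of displacement $d$ on acyclic digraphs cannot be decided
in time $O(n^{d-\varepsilon})$.
\end{thm}

\begin{proof}
Take a CNF formula with $\nu$ variables and clauses numbered
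$1,\dots,\mu$. Divide the variables into $d$ groups of size at most
$\lceil\nu/d\rceil$. For an assignment $\alpha$ of one group, let
$\mathrm{sat}(\alpha,c)$ be $1$ if $\alpha$ makes a literal of clause
$c$ true, and $0$ otherwise.

The digraph has $d\mu$ layers. For $1\le c\le\mu$ and $1\le i\le d$,
layer $\ell=(c-1)d+i$ consists of the triples $(\ell,\alpha,b)$, where
$\alpha$ is an assignment of group $i$ and $b\in\{0,1\}$. We require
$b=\mathrm{sat}(\alpha,c)$ if $i=1$, and $b=1$ if $i=d$. There is an
arc from $(\ell,\alpha,b)$ to $(\ell+1,\alpha',b')$ if $i=d$, or if
$i<d$ and $b'=b\vee\mathrm{sat}(\alpha',c)$. Thus the paths through
the $d$ layers of clause $c$ correspond to the assignments which
satisfy $c$.

Join every vertex $(\ell,\alpha,b)$ to every vertex
$(\ell+d,\alpha,b')$ with the same $\alpha$ by a \emph{bypass}, that
is, a path with $d+2$ new internal vertices. Add vertices $s,t$ and
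sets $X,Y$ of $d$ vertices each. Add all arcs from $X$ to $s$, from
$s$ to the first layer, from the last layer to $t$, from $t$ to $Y$,
and from $X$ to $Y$. Let $H$ consist of $s$, $t$ and the last internal
vertex of each bypass. Put $A=V\setminus(H\cup Y)$ and
$B=V\setminus(H\cup X)$. This is a transit instance of displacement
$d$.

A satisfying assignment gives a path $s,p_1,\dots,p_{d\mu},t$ through
the layers, with a bypass from $p_\ell$ to $p_{\ell+d}$ for every
$\ell\le d\mu-d$. If a subpath contains $k$ layer vertices, its
interval contains at least $k-d$ of these bypasses. As $s$ and $t$ are
free, the path is admissible.

Conversely, let $P$ be admissible. It uses no bypass, because the
first $d+1$ internal vertices of a bypass form an interval without
free vertices. So $P$ has one vertex $p_\ell$ in each layer. Since
$\sigma(p_\ell,p_{\ell+d})\ge0$, the interval $[p_\ell,p_{\ell+d}]$
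contains a free vertex, and hence a whole bypass. Layer numbers
strictly increase along paths, so this bypass leads from $p_\ell$ to
$p_{\ell+d}$. Therefore $P$ uses the same assignment for all the
clauses, and the formula is satisfiable.

We have $n=O(\mu2^{\nu/d})$, and the instance is built in time
$2^{2\nu/d}(\nu+\mu)^{O(1)}$. By Theorem~\ref{thm:criterion}, an
algorithm with running time $O(n^{d-\varepsilon})$ would decide
satisfiability in time
$(2^{2\nu/d}+2^{(1-\varepsilon/d)\nu})(\nu+\mu)^{O(1)}$, contrary to
SETH.
\end{proof}

\section{Rearrangement on grids}\label{sec:grid}

A \emph{one-way grid} is the digraph whose vertices are all the
integer points of an axis-parallel square, with all the arcs from
$(x,y)$ to $(x+1,y)$ and to $(x,y+1)$ inside the square. We denote the
coordinates of a vertex $u$ by $x(u)$ and $y(u)$, and call
$|u|=x(u)+y(u)$ its \emph{level}. The order $\le$ is the
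coordinatewise order, $[u,v]$ is a rectangle, and
$|P[u,v]|=|v|-|u|+1$.

\begin{thm}\label{thm:grid}
The rearrangement problem is NP-hard on one-way grids.
\end{thm}

The proof occupies the rest of this section. We first put
satisfiability in a form in which all the constraints have nearly the
same length. We do this by listing the cells of a table in a linear
order. The table is in the style of grid tiling reductions
\cite[Chapter~14]{CFK15}, and the use of overlapping constraints along
a path is close to the work of Kov\'a\v{c} \cite{Kov13} on paths
avoiding forbidden pairs.

An instance of the \emph{window problem} consists of integers $N$ and
$W$ with $N\ge W\ge2$, and a list of one to five \emph{options} for
each $j\in\{1,\dots,N\}$. An option $o$ is a subset of
$\{\ra,\la,\da,\ua\}$. We write $o^{\ra}=1$ if $\ra\in o$ and
$o^{\ra}=0$ otherwise, and likewise for the other arrows. A
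\emph{window of type} $e\in\{0,1\}$ is a pair $(j,j')$ of indices with
$j'=j+W+e$. A solution chooses an option $o_j$ for each $j$ so that
\[
o_j^{\ra}+o_{j'}^{\la}\ge1\ \text{ for each window of type }0,\qquad
o_j^{\da}+o_{j'}^{\ua}\ge1\ \text{ for each window of type }1.
\]

\begin{prop}\label{prop:window}
The window problem is NP-hard.
\end{prop}

\begin{proof}
Take a CNF formula with $\nu$ variables and $\mu$ clauses. Form a
table with rows $1,\dots,2\nu$ from top to bottom and columns
$0,\dots,\mu$ from left to right. Rows $2i-1$ and $2i$ stand for the
two literals of variable $i$. Let $W=2\nu+1$, give the cell in row $b$
and column $c$ the index $(b+c)W+b$, and let $N$ be the largest index.
Reduction modulo $W$ shows that the indices are distinct. It also
shows that two cells form a window of type $0$ (resp.\ $1$) iff the
second is immediately to the right of (resp.\ below) the first. Each
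index which is not a cell gets the single option
$\{\ra,\la,\da,\ua\}$, so only windows between cells matter.

A cell of column $0$ has the option $\{\ua,\da\}$. It also has
$\{\ra,\ua\}$ if its row is odd, and $\{\ra,\da\}$ if its row is even.
The windows inside column $0$ then say exactly that two opposite
literals do not both choose $\ra$. A cell of column $c\ge1$ has the
options made of one horizontal and one vertical arrow, where the
vertical arrow must be $\ua$ in the top row and $\da$ in the bottom
row. If its literal occurs in clause $c$, it also has the
\emph{special} option $\{\ra,\ua,\da\}$.

Consider a solution. Each column $c\ge1$ uses a special option, since
otherwise some cell without $\da$ lies immediately above a cell
without $\ua$. No option of a cell contains both $\la$ and $\ra$, so
every cell to the left of a special option contains $\ra$. Hence we
satisfy the formula by making true the literals which choose $\ra$ in
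column $0$.

Conversely, take a satisfying assignment. Use $\ra$ throughout the
rows of true literals. In the other rows, use $\{\ua,\da\}$ in column
$0$ and $\la$ elsewhere. In each column $c\ge1$, use the special
option at one true literal of clause $c$, with $\ua$ above it and
$\da$ below it. This is a solution.
\end{proof}

\noindent\textbf{The construction.} Fix an instance of the window
problem. We place $N$ small squares along the line $x=y$ and join them
by long empty roads. The point at which the robot crosses a square
selects an option. Further free vertices, far from the roads, test the
windows. Put
\[
d=62W+41,\qquad M=4d+160N+6,\qquad L=M+62,
\]
\[
T_j=2jL+62,\qquad m_j=jL+62+M/2,\qquad c_j(a)=(jL+a,\ jL+62-a).
\]
The points $c_j(a)$ with $a\in\mathbb{Z}$ form level $T_j$, and
$m_{j-1}+m_j=T_j$. Let $s=(62,62)$ and $t=((N+1)L,(N+1)L)$. The set
$H$ consists of three kinds of vertices.

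\smallskip
\noindent\emph{Diagonals.} For $1\le j\le N$, let $Q_j$ be the square
$\{jL,\dots,jL+62\}^2$. Its diagonal consists of the $63$ vertices
$c_j(0),\dots,c_j(62)$.

\smallskip
\noindent\emph{Roads.} For $0\le j\le N$, fix any path from
$(jL+62,jL+62)$ to $((j+1)L,(j+1)L)$. The road $R_j$ consists of its
$2M-1$ internal vertices. We add $s$ to $R_0$ and $t$ to $R_N$.

\smallskip
\noindent\emph{Bays.} We first mark in $Q_j$ two sets $F_j^0,F_j^1$ of
\emph{forward anchors} and two sets $\bar F_j^0,\bar F_j^1$ of
\emph{backward anchors}. Marking a vertex does not make it free. For
the $\theta$-th option $o$ of $j$, where $1\le\theta\le5$, we do the
following.
\begin{itemize}
\item Take the vertices $c_j(5\theta)+(k,k)$ with
$1\le k\le1+o^{\da}$. Put the first $o^{\ra}$ of them into $F_j^0$,
and the others into $F_j^1$.
\item Take the vertices $c_j(5\theta)-(k,k)$ with
$1\le k\le1+o^{\ua}$. Put the first $o^{\la}$ of them into
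$\bar F_j^0$, and the others into $\bar F_j^1$.
\end{itemize}
Then pad each of the four sets to exactly $10$ elements. Use vertices
among $c_j(31),\dots,c_j(40)$ for $F_j^0$ and $\bar F_j^0$, and among
$c_j(41),\dots,c_j(50)$ for $F_j^1$ and $\bar F_j^1$. The $20$ forward
anchors of $Q_j$ lie in distinct rows and in distinct columns, and so
do the $20$ backward anchors. A window $(j,j')$ of type $e$ has the
following $40$ bays:
\[
(x(z),m_{j'-1})\text{ and }(m_{j'-1},y(z))\ \text{ for }z\in F_j^e,\qquad
(x(z),m_j)\text{ and }(m_j,y(z))\ \text{ for }z\in\bar F_{j'}^e.
\]

A bay coming from an anchor of $Q_j$ shares one coordinate with that
anchor. Its other coordinate is $m_h$, where $h\ge j+1$ for a forward
anchor and $h\le j-2$ for a backward anchor. It follows that the bays
are distinct, and that none of them lies on a road or in a square.
There are at most $80N$ bays.

Finally, let $X=\{s-(k,0)\mid1\le k\le d\}$ and
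$Y=\{t+(k,0)\mid1\le k\le d\}$. Let $D$ be the one-way grid on
$\{62-d,\dots,(N+1)L+d\}^2$, and put $A=V\setminus(H\cup Y)$ and
$B=V\setminus(H\cup X)$. A path from $X$ to $Y$ which goes first up
and then right avoids $s$. So this is a transit instance, and it is
built in polynomial time.

\medskip
We say that a vertex is \emph{near} $Q_j$ if both its coordinates lie
strictly between $m_{j-1}$ and $m_j$. All the vertices of $Q_j$ are
near $Q_j$.

\begin{prop}\label{prop:count}
Let $1\le i<i'\le N$ and $k=i'-i-W$. Let $u$ be near $Q_i$ with
$|u|=T_i+1$, and let $v$ be near $Q_{i'}$ with $|v|=T_{i'}-1$. Put
$\varphi^e=|\{z\in F_i^e\mid u\le z\}|$ and
$\bar\varphi^e=|\{z\in\bar F_{i'}^e\mid z\le v\}|$. Then
\[
\sigma(u,v)\le
\begin{cases}
-62k-21&\text{if }k<0,\\
\varphi^0+\bar\varphi^0-1&\text{if }k=0,\\
\varphi^0+\varphi^1+\bar\varphi^0+\bar\varphi^1+18k-21&\text{if }k\ge1.
\end{cases}
\]
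Equality holds if $u\in Q_i$ and $v\in Q_{i'}$.
\end{prop}

\begin{proof}
Let $q=i'-i$. A path from $u$ to $v$ has $2Lq-1=q(2M+124)-1$ vertices.
The levels from $|u|$ to $|v|$ contain $q(2M-1)+63(q-1)$ road and
diagonal vertices. All of these lie in $[u,v]$ if $u\in Q_i$ and
$v\in Q_{i'}$. Hence, if $\beta$ is the number of bays in $[u,v]$,
\begin{equation}\label{eq:slack}
\sigma(u,v)\le d-62(q+1)+\beta=\beta-62k-21,
\end{equation}
with equality in that case.

Let $(j,j')$ be a window of type $e$, and let $z\in F_j^e$. By the
nearness assumptions, a bay of $z$ can lie in $[u,v]$ only if $i\le j$
and $j'\le i'$. Suppose that these inequalities hold. Then the first
bay of $z$ lies in $[u,v]$ iff $x(u)\le x(z)$, and the second iff
$y(u)\le y(z)$. If $i<j$, both conditions hold. If $i=j$, at least one
holds, because $|z|\ge T_i=|u|-1$, and both hold iff $u\le z$. So the
forward anchors of the window contribute $20$ to $\beta$ if $i<j$, and
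$10+\varphi^e$ if $i=j$. In the same way, its backward anchors
contribute nothing unless $i\le j$ and $j'\le i'$. They then
contribute $20$ if $j'<i'$, and $10+\bar\varphi^e$ if $j'=i'$.

If $k<0$, no window contributes and $\beta=0$. If $k=0$, one window
contributes and $\beta=20+\varphi^0+\bar\varphi^0$. If $k\ge1$, then
$2k+1$ windows contribute. One of each type starts at $i$, and one of
each type ends at $i'$. Thus
$\beta=80k+\varphi^0+\varphi^1+\bar\varphi^0+\bar\varphi^1$. It
remains to substitute these values in~(\ref{eq:slack}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
By Theorem~\ref{thm:criterion} and Proposition~\ref{prop:window}, it
suffices to show that there is an admissible path iff the window
problem has a solution.

For a path $P$ from $s$ to $t$, let $v_j$, $c_j(a_j)$ and $u_j$ be its
vertices on the levels $T_j-1$, $T_j$ and $T_j+1$. Put
$\varphi_j^e=|\{z\in F_j^e\mid u_j\le z\}|$ and
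$\bar\varphi_j^e=|\{z\in\bar F_j^e\mid z\le v_j\}|$. Padding anchors
have level $T_j$, so they are not counted. If an anchor of the
$\theta$-th option is counted, then $c_j(a_j)\le c_j(5\theta)+(2,2)$
or $c_j(a_j)\ge c_j(5\theta)-(2,2)$. In both cases
$|a_j-5\theta|\le2$, which holds for at most one $\theta$. Let $o_j$
be the option with this number if there is one, and any option of $j$
otherwise. Then
\begin{equation}\label{eq:options}
\varphi_j^0\le o_j^{\ra},\qquad
\varphi_j^0+\varphi_j^1\le1+o_j^{\da},\qquad
\bar\varphi_j^0\le o_j^{\la},\qquad
\bar\varphi_j^0+\bar\varphi_j^1\le1+o_j^{\ua}.
\end{equation}
If $a_j=5\theta$ for an option number $\theta$, then all the anchors
of that option are counted, and these are equalities.

\smallskip
\noindent\textbf{``Only if'' part}: Let $P$ be admissible.

\smallskip
\noindent\textbf{Claim}. The vertices $u_j$ and $v_j$ are near $Q_j$.

\smallskip
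\noindent\emph{Proof of the Claim}. Suppose that $w\in\{u_j,v_j\}$ is
not near $Q_j$. Since $|w|=m_{j-1}+m_j\pm1$, one coordinate of $w$ is
at least $m_j-1$ and the other is at most $m_{j-1}+1$. Say that
$y(w)\ge m_j-1$, the other case being symmetric. The road $R_j$ has a
vertex in each of the $M/2-2$ rows strictly between $jL+62$ and
$m_j-1$. These vertices are strictly to the right of $w$ and strictly
below it, so they lie in neither $[s,w]$ nor $[w,t]$. These two
rectangles share only $w$, and therefore
\[
\sigma(s,w)+\sigma(w,t)\le2d+\bigl(|H|-(M/2-2)+1\bigr)-(|P|+1).
\]
The roads have one vertex on each level of $P$ which meets no square.
Each square meets $125$ levels and has $63$ free vertices. So
$|H|\le|P|+80N$, and the right-hand side is at most
$2d+80N+2-M/2=-1$. This contradicts admissibility and proves the
claim.

\smallskip
We may now apply Proposition~\ref{prop:count} to $u_j$ and $v_{j'}$
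for each window $(j,j')$. Together with~(\ref{eq:options}), it gives
\[
0\le\sigma(u_j,v_{j'})\le o_j^{\ra}+o_{j'}^{\la}-1\ \text{ for type }0,\qquad
0\le\sigma(u_j,v_{j'})\le o_j^{\da}+o_{j'}^{\ua}-1\ \text{ for type }1.
\]
So the options $o_j$ form a solution.

\smallskip
\noindent\textbf{``If'' part}: Take a solution which chooses the
$\theta_j$-th option of $j$. Let $P$ follow the roads, and cross each
$Q_j$ from corner to corner through $c_j(5\theta_j)$. Equality then
holds in Proposition~\ref{prop:count} and in~(\ref{eq:options}). It
follows that
\begin{equation}\label{eq:critical}
\sigma(u_i,v_{i'})\ge0\qquad\text{for all }i<i'.
\end{equation}
Indeed, for $k\in\{0,1\}$ this is the constraint of a window. The
slack is at least $41$ for $k<0$, and at least $15$ for $k\ge2$.

Call a pair $u\le v$ on $P$ \emph{bad} if $\sigma(u,v)<0$. A bad pair
satisfies $|v|-|u|\ge d>124$. In particular, if $u\in Q_j$, then $v$
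comes after the upper right corner of $Q_j$. We show that the first
vertex of a bad pair can be moved to some $u_i$, the pair remaining
bad.

\textbf{Case I}: $u$ is on a road, or $u\in Q_j$ and $|u|\le T_j$.
Replace $u$ by its successor on $P$. The subpath loses one vertex, and
the rectangle loses at least one free vertex. On a road, it loses $u$.
In $Q_j$, it loses the diagonal vertex in the column of $u$ if the
step goes right, and the one in the row of $u$ if the step goes up. So
the slack does not increase.

\textbf{Case II}: $u\in Q_j$ and $|u|>T_j+1$. Replace $u$ by its
predecessor $u'$ on $P$. The subpath gains one vertex. Say that the
step from $u'$ to $u$ goes right, the other case being symmetric. The
rectangle gains only $u'$ and vertices above $u'$ in its column, all
of level greater than $T_j$. A road or diagonal vertex of such a level
is larger than the upper right corner of $Q_j$, and hence than $u$, so
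it is not among them. A bay among them comes from a forward anchor of
$Q_j$ in this column, and there is at most one such anchor. Again the
slack does not increase.

The pair stays bad during these steps, so $u$ never meets $v$, and we
arrive at $u=u_i$ for some $i$. We then treat $v$ in the same way,
with the directions reversed and with backward anchors in place of
forward ones. That is, we move $v$ back if it is on a road, or in some
$Q_j$ with $|v|\ge T_j$, and forward if it is in $Q_j$ with
$|v|<T_j-1$. We arrive at a bad pair $(u_i,v_{i'})$. As
$u_i\le v_{i'}$, we have $i<i'$, contrary to~(\ref{eq:critical}).
Hence there is no bad pair, and $P$ is admissible.
\end{proof}

\section{Structure of placements on strongly connected digraphs}\label{sec:strong}

In this section $C$ is a strongly connected digraph, possibly with a
single vertex. As in \cite{PRST94,WG10}, we count the holes on the
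different sides of the robot. There may be exponentially many ways to
distribute the holes among the sides. We show that it is enough to
record the total and the count on one side.

\begin{defn}
Let $\pi$ be a placement on $C$ with $h$ holes. Let $r$ be the
position of the robot, with $r=\bot$ if there is no robot. If $r=\bot$
or $h=0$, the only \emph{signature} of $\pi$ is $(r,h,\emptyset,0)$.
Otherwise, the signatures of $\pi$ are the tuples $(r,h,K,k)$, where
$K$ is a connected component of $\mathcal{G}(C)-r$ which contains
exactly $k$ holes, and $k\ge1$.
\end{defn}

Every placement has at least one signature, and the total number of
signatures is polynomial.

\begin{prop}\label{prop:signature}
Two placements with a common signature can be transformed into each
other by moves in $C$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:undo}, a move against the direction of an arc
can be simulated by legal moves. So we may push along the paths of
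$\mathcal{G}(C)$. Consequently, in a set of vertices which is
connected in $\mathcal{G}(C)$ and avoids the robot, the obstacles can
be rearranged arbitrarily without changing anything else. This settles
the case $r=\bot$. If $h=0$, the two placements are equal.

Otherwise, let $(r,h,K,k)$ be a common signature of $\pi$ and $\pi'$.
Starting from $\pi$, rearrange $K$ so that a neighbour of $r$ in $K$
contains a hole, and move the robot there. The set $V(C)\setminus K$
is connected, avoids the robot, and has as many obstacles as in
$\pi'$. Put them in their positions in $\pi'$, which leaves $r$ empty.
Move the robot back to $r$, and rearrange $K$ as in $\pi'$.
\end{proof}

\begin{prop}\label{prop:test}
Suppose that we are given signatures $\gamma$ and $\gamma'$, a set $S$
of at most two vertices, and two assignments of contents to $S$. One
can decide in polynomial time whether these assignments extend to
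placements with signatures $\gamma$ and $\gamma'$, respectively, which
agree outside $S$.
\end{prop}

\begin{proof}
The signatures prescribe the position or absence of the robot in both
placements. Check that this is consistent with the data. Divide the
vertices outside $S$ which do not hold the robot into four classes,
according to their membership in the sets $K$ and $K'$ of the two
signatures. The remaining conditions depend only on the numbers of
holes in the four classes, and we can try all values of these numbers.
\end{proof}

\section{Rearrangement on general digraphs}\label{sec:general}

Let $(D,f,g)$ be any instance. List the strongly connected components
$C_1,\dots,C_p$ of $D$ so that every arc between two components goes
forward, and let $V_i$ be the set of vertices of $C_1,\dots,C_i$. We
sweep through this list, as in the algorithm of Fortune et al.\
\cite{FHW80} for disjoint paths in acyclic digraphs. Besides the
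places at which objects leave $V_i$, we have to record the order in
which they do so.

A \emph{letter} is a pair $(v,\tau)$ with $v\in V$ and
$\tau\in\{\text{robot},\text{obstacle}\}$. An \emph{$i$-plan} is a
sequence of actions which transforms the restriction of $f$ to $V_i$
into that of $g$. An action is either a move inside $V_i$, or the
removal of an object from a vertex $u\in V_i$ along an arc $(u,v)$
with $v\notin V_i$. A removal records the letter $(v,\tau)$, where
$\tau$ is the type of the object. Let $\mathcal{L}_i$ be the set of
words recorded by $i$-plans.

The set $\mathcal{L}_0$ consists of the empty word, and the instance
is feasible iff $\mathcal{L}_p\ne\emptyset$. A word of $\mathcal{L}_i$
has at most one robot letter, and its number of obstacle letters is
\begin{equation}\label{eq:letters}
|A\cap V_i|-|B\cap V_i|\le d.
\end{equation}

Let $\mathcal{T}_i$ be the nondeterministic transducer whose states
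are the placements on $C_i$, with four kinds of steps.
\begin{itemize}
\item \emph{Internal}: make a move inside $C_i$.
\item \emph{Entry}: read $(v,\tau)$, where $v$ is in $C_i$ and
contains a hole, and put an object of type $\tau$ on $v$. The result
must have at most one robot.
\item \emph{Exit}: remove an object of type $\tau$ from a vertex $u$
of $C_i$ and write $(v,\tau)$, where $(u,v)\in E$ and $v\notin V_i$.
\item \emph{Copy}: read a letter $(v,\tau)$ with $v\notin V_i$ and
write it.
\end{itemize}
A \emph{run} of $\mathcal{T}_i$ is a sequence of steps from the
restriction of $f$ to $C_i$ to that of $g$. Fix signatures $\alpha_i$
and $\omega_i$ of these two restrictions.

Let $\mathcal{S}_i$ be the transducer whose states are the signatures
on $C_i$. It has a step from $\gamma$ to $\gamma'$, with given input
and output, if $\mathcal{T}_i$ has such a step from some placement
with signature $\gamma$ to some placement with signature $\gamma'$.
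Its runs lead from $\alpha_i$ to $\omega_i$. A step changes at most
two vertices, so $\mathcal{S}_i$ can be built in polynomial time by
Proposition~\ref{prop:test}.

\begin{prop}\label{prop:image}
$\mathcal{L}_i$ is the set of words written by those runs of
$\mathcal{S}_i$ which read a word of $\mathcal{L}_{i-1}$.
\end{prop}

\begin{proof}
We first prove this for $\mathcal{T}_i$. No arc enters $V_{i-1}$. So
the actions of an $i$-plan which start in $V_{i-1}$ form an
$(i-1)$-plan. Its removals are the moves from $V_{i-1}$ into $C_i$,
which we regard as entry steps, and the removals of the $i$-plan from
$V_{i-1}$, which we regard as copy steps. The actions which start in
$C_i$ are internal and exit steps. This gives the required run.

Conversely, take an $(i-1)$-plan and a run of $\mathcal{T}_i$ which
reads its word. Carry out the run. Whenever it reads a letter, advance
the $(i-1)$-plan up to and including the removal which records that
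letter. For an entry step, this removal becomes a legal move into
$C_i$. At the end, finish the $(i-1)$-plan. We get an $i$-plan which
records the word written by the run.

A run of $\mathcal{T}_i$ gives a run of $\mathcal{S}_i$ with the same
input and output, by choosing a signature for each of its placements,
with $\alpha_i$ first and $\omega_i$ last. (We take
$\alpha_i=\omega_i$ if the two restrictions coincide.) Conversely,
each step of a run of $\mathcal{S}_i$ comes from a step of
$\mathcal{T}_i$. By Proposition~\ref{prop:signature}, these steps can
be joined to each other, and to the two restrictions, by internal
steps.
\end{proof}

If we simulate a run from its beginning, it may write $d$ obstacle
letters before reading any, and we would have to store $2d$ of them.
To avoid this, we cut the run in two and simulate the second part
first. The cut is chosen as in the cycle lemma \cite{DM47}.

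A \emph{search state} is a tuple $(e,\gamma,\delta,x_1,x_2,y_1,y_2)$.
Here $e\in\{1,2\}$ is the part being simulated, $\gamma$ is the
signature at the cut, and $\delta$ is the current signature. The words
$x_1,x_2$ are the unread inputs of the two parts, and $y_1,y_2$ are
their outputs so far. A search state is \emph{small} if these four
words contain, in total, at most $d$ obstacle letters and at most two
robot letters. The algorithm FRD decides the feasibility of
rearrangement on digraphs. We denote the empty word by $\lambda$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm} FRD$(D,f,g)$

\smallskip
Compute $C_1,\dots,C_p$, and put $\mathcal{L}'_0=\{\lambda\}$. For
$i=1,\dots,p$:
\begin{enumerate}
\item Build $\mathcal{S}_i$.
\item Start from the states
$(2,\gamma,\gamma,x_1,x_2,\lambda,\lambda)$, for all signatures
$\gamma$ and all $x_1x_2\in\mathcal{L}'_{i-1}$. Explore the small
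states, using the following transitions.
\begin{enumerate}
\item Make a step of $\mathcal{S}_i$ from $\delta$ and update
$\delta$. The letter read, if any, is taken from the front of $x_e$.
The letter written, if any, is appended to $y_e$.
\item If $e=2$, $\delta=\omega_i$ and $x_2=\lambda$, set $e=1$ and
$\delta=\alpha_i$.
\end{enumerate}
\item Let $\mathcal{L}'_i$ be the set of words $y_1y_2$ over all
reached states with $e=1$, $\delta=\gamma$ and $x_1=\lambda$.
\end{enumerate}
Return true iff $\mathcal{L}'_p\ne\emptyset$.
\end{minipage}}
\end{center}

\begin{thm}
FRD returns true iff the instance is feasible.
\end{thm}

\begin{proof}
We show by induction that $\mathcal{L}'_i=\mathcal{L}_i$. If
$y_1y_2$ is put into $\mathcal{L}'_i$, the two simulated parts join at
$\gamma$ to form a run of $\mathcal{S}_i$. This run reads a word of
$\mathcal{L}_{i-1}$ and writes $y_1y_2$. So $y_1y_2\in\mathcal{L}_i$
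by Proposition~\ref{prop:image}.

Conversely, let $y\in\mathcal{L}_i$. Take a run of $\mathcal{S}_i$,
with $q$ steps, which reads some $x\in\mathcal{L}_{i-1}$ and writes
$y$. Let $a$ and $b$ be the numbers of obstacle letters in $x$ and
$y$. By~(\ref{eq:letters}), $a,b\le d$. Let $\Delta_j$ be the number
of obstacle letters written minus the number read during the first $j$
steps. Then $\Delta_0=0$ and $\Delta_q=b-a$.

Cut the run at an index $j^*$ at which $\Delta_j$ is largest. While
the second part is simulated, the number of stored obstacle letters
after step $j$ of the run is
\[
a+\Delta_j-\Delta_{j^*}\le a\le d.
\]
While the first part is simulated, it is
\[
a+(\Delta_q-\Delta_{j^*})+\Delta_j=b+\Delta_j-\Delta_{j^*}\le b\le d.
\]
Each of $x$ and $y$ has at most one robot letter. So all the states of
this simulation are small, and $y\in\mathcal{L}'_i$.
\end{proof}

\begin{thm}\label{thm:time}
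FRD runs in time $n^{d+O(1)}$, where the constant in the exponent does
not depend on $d$.
\end{thm}

\begin{proof}
A small state contains at most $d+2$ letters. For each total length,
there are at most $n^{d+2}$ choices for their vertices. Since
$d\le n$, there are $n^{O(1)}$ choices for the lengths of the four
words, the positions of the robot letters, $e$, $\gamma$ and $\delta$.
The successors of a state can be listed in polynomial time, and a
state can be looked up in a search tree in polynomial time. Finally,
there are $p\le n$ rounds.
\end{proof}

Membership in NP also follows from Nebel's polynomial bound on the
length of plans \cite{Neb24}. The transducers give it directly.

\begin{cor}\label{cor:np}
The rearrangement problem is NP-complete, both on general digraphs and
on one-way grids.
\end{cor}

\begin{proof}
Hardness is Theorem~\ref{thm:grid}. By Proposition~\ref{prop:image},
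feasibility is certified by runs of
$\mathcal{S}_1,\dots,\mathcal{S}_p$, where the first reads $\lambda$
and each of the others reads the word written by its predecessor.
These words have at most $d+1$ letters. No signature needs to be
repeated within a stretch of steps which neither read nor write. So
the runs can be chosen of polynomial length.
\end{proof}

\section{Conclusion}

We considered motion planning for one robot on a digraph when the
obstacles must end on a prescribed set. This requirement turns the
polynomial problem of Wu and Grumbach into an NP-complete one, even on
one-way grids. The reason is visible in Theorem~\ref{thm:criterion}.
An obstacle which steps aside may have to come back, so a condition on
each vertex of the path becomes a condition on each pair of vertices.
For displacement $d$, the problem can be decided in time $n^{d+O(1)}$
on all digraphs, and under SETH only the additive constant in this
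exponent can be improved.

The digraphs in Theorem~\ref{thm:seth} are not planar in general, and
the displacement in Theorem~\ref{thm:grid} grows with the formula. We
do not know whether the problem is fixed-parameter tractable in $d$ on
one-way grids or on planar digraphs. We have also not tried to
minimize the constant in Theorem~\ref{thm:time}, and it would be
interesting to find the best running time for $d=1$.

\end{document}
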